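# Symmetric Saddlepoints for Maximizations with Respect to Cones

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Lagrangians whose multipliers are linear operators have long been used in vector optimization. Tanino and Sawaragi [20] obtained saddlepoints at properly efficient points in finite dimensions. Corley [5] passed to normed spaces, separated weak from strong optimality, and showed that each weak maximal point of a concave problem with a Slater point yields a weak saddlepoint. Later developments include [3, 10, 13, 14]. Symmetry in convex problems has a separate literature, in which invariant dual variables are found by averaging over an amenable group; see Day [7], Orbanz [17], and Silverman [19].

This paper asks whether Corley's multiplier can be chosen to commute with a countable group $G$ of symmetries of the problem and of its solution. When $G$ permutes identical sites, each with its own objective, the question is whether all sites can use the same pricing rule. Averaging does not settle it. It is unavailable for nonamenable groups, and on an infinite group it gives every single site weight zero, so that strong optimality is lost.

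The answer turns on the distinction between weak and strong saddlepoints. All problems below are concave and have a Slater point, and only invariant maximal points are considered.

* If the ordering cone of $Y$ has an invariant interior point, equivariant weak multipliers always exist exactly when some positive equivariant operator $\ell^\infty(G)\to Y$ takes the constant $1$ to an interior point (Theorem 1). For $Y=\ell^\infty(G)$ they therefore exist for every $G$, although for real objectives amenability is necessary.
* For $Y=\ell^\infty(G)$, maximizers of a weighted sum with probability weights $\mu$ always have equivariant strong multipliers exactly when the symmetrized random walk of $\mu$ is recurrent (Theorem 2).
* For strongly concave problems with finite range of interaction on a finitely generated group, strong maximal points always have equivariant strong multipliers exactly when $G$ is a finite extension of $\mathbb Z^d$ with $d\le2$. On every other such group there is a problem of this kind that has strong multipliers but no equivariant ones (Theorem 3).

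That transfers from infinity can destroy Pareto optimality is familiar from Cass [4] and Balasko and Shell [1], and the connection between such flows and transience is due to Lyons [16]. In the counterexamples here the point is Pareto optimal, and the transfers appear only when the constraints are priced symmetrically.

## 2. PRELIMINARIES

Throughout, $X,Y,Z$ are real normed spaces, $Y\ne\{0\}$, and $C\subset Y$, $D\subset Z$ are pointed convex cones with nonempty interiors $C^\circ$, $D^\circ$. A countable group $G$ with identity $o$ acts on the three spaces by linear isometries preserving $C$ and $D$. The letter $c$ denotes positive constants, not always the same.

**Definition 1.** Write $y_1\le y_2$, $y_1<y_2$, or $y_1\ll y_2$ when $y_2-y_1$ lies in $C$, $C\setminus\{0\}$, or $C^\circ$, respectively. For $B\subset Y$, the sets $\max B$ and $\operatorname{wmax}B$ consist of the elements of $B$ not exceeded within $B$ in the sense of $<$ and $\ll$, respectively. The sets $\min B$ and $\operatorname{wmin}B$ are analogous. As in [5], $\sup B=\max\overline B$ and $\operatorname{wsup}B=\operatorname{wmax}\overline B$.

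**Definition 2.** A map $s$ is *equivariant* if $s(tz)=t\,s(z)$ for all $t\in G$. Let $B^+(Z,Y)$ be the set of bounded linear $s:Z\to Y$ with $s(D)\subset C$, and $B_G^+(Z,Y)$ the set of its equivariant members. Let $C^+$ and $D^+$ be the cones of continuous functionals nonnegative on $C$ and $D$.

The space $\ell^\infty(G)$ carries the pointwise order and the action $(ah)(t)=h(a^{-1}t)$. Its constant function $1$ is written $\mathbf 1$, the indicator of $a$ is $\delta_a$, and $\delta=\delta_o$. Put $\langle h,k\rangle=\sum_t h(t)k(t)$. Each $u\in D^+$ defines $\hat u\in B_G^+(Z,\ell^\infty(G))$ by

$$(\hat uz)(t)=u(t^{-1}z),$$

and likewise for $l\in C^+$. This device is standard in equivariant extension theory [12].

**Definition 3.** For summable $\mu\ge0$ on $G$ let $(R_\mu h)(t)=\sum_a\mu(a)h(ta)$. This operator is positive and equivariant, and has norm at most $\sum\mu$ on each $\ell^p(G)$. Its adjoint $R_\mu^*$ is the operator of the reflected weights $\mu(a^{-1})$. If $\nu$ is a probability, $Q=R_\nu$ is *recurrent* when $\Gamma=\sum_{n\ge0}(Q^n\delta)(o)$ is infinite.

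For a probability $w$ it follows that

$$\langle h,R_wk\rangle\le\tfrac12(\|h\|_2^2+\|k\|_2^2).\tag{1}$$

**Property 1.** Let $\mu$ be a probability and $Q=R_\mu^*R_\mu$.

(i) If $Q$ is recurrent, $v\ge0$, and the sums $\sum_{n<N}Q^nv$ are bounded, then $v=0$.

(ii) If $Q$ is not recurrent, then $\|h\|_\infty^2\le\Gamma(\|h\|_2^2-\|R_\mu h\|_2^2)$ for $h\in\ell^2(G)$.

Part (i) follows from $(Q^nv)(t)\ge v(t)(Q^n\delta)(o)$. For (ii), let $\rho\uparrow1$ in the Schwarz inequality $h(t)^2\le\langle(I-\rho Q)^{-1}\delta_t,\delta_t\rangle\langle(I-\rho Q)h,h\rangle$.

When $G$ is finitely generated, $\Sigma$ denotes a finite symmetric generating set containing $o$. Such a group is called *recurrent* if it has a subgroup of finite index isomorphic to $\mathbb Z^d$, $d\in\{0,1,2\}$. The following facts are known.

**Property 2.** Let $G$ be finitely generated.

(i) If $G$ is recurrent, so is $R_\nu$ for each finitely supported symmetric probability $\nu$. Moreover, for each finite $F\subset G$ there are finitely supported $h$ with $h(o)=1$ and $\sum_{a\in F}\|h(\cdot\,a^{-1})-h\|_2^2$ arbitrarily small. If $G$ is not recurrent, no $R_\nu$ whose support contains $\Sigma$ is recurrent [21, 22].

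(ii) Either $|\Sigma^r|\ge cr^6$ for all $r\ge1$, or $|\Sigma^r|$ lies between two positive multiples of $r^d$ for an integer $d\ge0$. The group is recurrent exactly when the latter holds with $d\le2$ [2, 8, 11].

(iii) If $d\ge1$ and $|\Sigma^r|\ge cr^d$ for all $r\geq1$, then $|U\Sigma|-|U|\ge c|U|^{(d-1)/d}$ for all nonempty finite $U\subset G$ [6].

Put $Mh(t)=\max_{a\in\Sigma}h(ta)$, so that $\{Mh>\lambda\}=\{h>\lambda\}\Sigma$. Under the hypothesis of (iii), integration over $\lambda$ and Minkowski's inequality give

$$\sum_t(Mh-h)(t)\ge c\|h\|_{d/(d-1)}\tag{2}$$

for finitely supported $h\ge0$. For $d=1$ the norm is $\|h\|_\infty$.

## 3. THE SYMMETRIC PRIMAL, SADDLEPOINT, AND DUAL PROBLEMS

**Definition 4 (Primal).** A *symmetric problem* has the form

$$\text{maximize } f(x)\quad\text{subject to } x\in A,\ g(x)\in D.$$

Here $A\subset X$ is convex and $G$-invariant, $f:A\to Y$ and $g:A\to Z$ are equivariant and concave for the orders of $C$ and $D$, and $g$ takes some value in $D^\circ$. Let $E$ be the feasible set. A point $x_0\in E$ is a *weak* or *strong maximal point* if $f(x_0)$ lies in $\operatorname{wmax}f(E)$ or $\max f(E)$, respectively. It is *invariant* if $tx_0=x_0$ for all $t$.

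Apart from symmetry, these are the hypotheses of [5, Theorem 2]. The proof of that theorem shows that a weak maximal point maximizes $lf$ on $E$ for some nonzero $l\in C^+$. For any feasible maximizer $x_0$ of $lf$, the scalar multiplier theorem [15, Section 8.3] gives $u\in D^+$ with $l[f(x)-f(x_0)]+ug(x)\le0$ on $A$. If $x_0$ is invariant, replacing $x$ by $t^{-1}x$ yields

$$\hat l[f(x)-f(x_0)]+\hat ug(x)\le0\quad(x\in A),\qquad \hat ug(x_0)=0.\tag{3}$$

The equality follows on taking $x=x_0$.

**Definition 5 (Saddlepoint).** Let $L(x,s)=f(x)+sg(x)$. The pair $(x_0,s_0)\in A\times B^+(Z,Y)$ is a *weak saddlepoint* if no $s\in B^+(Z,Y)$ has $L(x_0,s)\ll L(x_0,s_0)$ and no $x\in A$ has $L(x_0,s_0)\ll L(x,s_0)$. It is a *strong saddlepoint* if the same holds with $<$ for $\ll$. The operator $s_0$ is then a *weak* or *strong multiplier* for $x_0$.

If $x_0\in E$ and $s_0g(x_0)=0$, the condition on $s$ holds in both senses, so only the condition on $x$ needs checking. For closed $D$, a point with a strong multiplier is a strong maximal point [5, Theorem 1].

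**Definition 6 (Local problem).** Let $G$ be finitely generated, $X=\ell^\infty(G,\mathbb R^n)$, $Y=\ell^\infty(G)$, and $Z=\ell^\infty(G,\mathbb R^k)$, with pointwise orders. A symmetric problem is *local* if $A=K^G$ for a compact convex $K\subset\mathbb R^n$, some constant $x\in A$ has $g(x)\in D^\circ$, and

$$f(x)(t)=\phi\big((x(ta))_{a\in F}\big),\qquad g(x)(t)=\gamma\big((x(ta))_{a\in F}\big).$$

Here $F\ni o$ is finite, and $\phi$ and the $k$ components of $\gamma$ are finite concave functions on $(\mathbb R^n)^F$. The problem is *strongly concave* if $\phi(\xi)+\sigma|\xi_o|^2$ is concave for some $\sigma>0$.

**Definition 7 (Dual).** The symmetric weak and strong duals are

$$(\mathrm{WD}_G)\quad\operatorname{wmin}\bigcup_{s\in B_G^+(Z,Y)}\operatorname{wsup}(f+sg)(A),$$

$$(\mathrm{SD}_G)\quad\min\bigcup_{s\in B_G^+(Z,Y)}\sup(f+sg)(A).$$

Corley's duals WD and SD result when the unions are taken over all of $B^+(Z,Y)$.

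## 4. SADDLEPOINT OPTIMALITY CONDITIONS

Weak saddlepoints are treated first.

**Theorem 1.** *Suppose that $C^\circ$ contains an invariant point. The following are equivalent.*

(a) *In every symmetric problem with objective space $Y$, each invariant weak maximal point has an equivariant weak multiplier.*

(b) *There is $T\in B_G^+(\ell^\infty(G),Y)$ with $T\mathbf 1\in C^\circ$.*

*When* (b) *holds, the multiplier can be taken to satisfy $s_0g(x_0)=0$.*

*Proof.* Assume (b) and put $e=T\mathbf 1$, an invariant point. Choose $l,u$ as in (3) with $l(e)=1$. Define $s_0=T\hat u$ and $\Pi=T\hat l$. Then $s_0\in B_G^+(Z,Y)$ and $s_0g(x_0)=0$, while $\Pi$ is positive and $\Pi e=e$.

Suppose that $L(x_0,s_0)\ll L(x,s_0)$, and put $y=f(x)-f(x_0)$. Thus $y+s_0g(x)\in C^\circ$. Applying $T$ to (3) gives $\Pi y+s_0g(x)\le0$. Hence $y-\Pi y\ge\varepsilon e$ for some $\varepsilon>0$. Choose $m$ with $-me\le y\le me$. Applying the powers of $\Pi$ and adding gives

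$$N\varepsilon e\le y-\Pi^Ny\le2me\quad\text{for all }N.$$

This contradicts the pointedness of $C$, so (a) holds.

Now suppose that (b) fails. The differences $T\mathbf 1-T'\mathbf 1$, with $T,T'\in B_G^+(\ell^\infty(G),Y)$, form a subspace $V$ of invariant vectors. It misses $C^\circ$, since $T\mathbf 1-T'\mathbf 1\in C^\circ$ would imply $T\mathbf 1\in C^\circ$. Fix an invariant $e\in C^\circ$ and take

$$X=Y\times\mathbb R,\quad A=V\times\mathbb R,\quad Z=\ell^\infty(G),\quad f(v,\lambda)=v+\lambda e,\quad g(v,\lambda)=-\lambda\mathbf 1,$$

with $G$ acting trivially on $\mathbb R$. This problem is symmetric. Feasibility means $\lambda\le0$, so the origin is a weak maximal point. But each $s\in B_G^+(Z,Y)$ has $s\mathbf 1\in V$ and $L((s\mathbf 1,1),s)=e\gg0$. Thus (a) fails. ∎

Recall that a group $H$ is *amenable* if $\ell^\infty(H)$ has an invariant mean, that is, an invariant positive functional with value $1$ at $\mathbf 1$.

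**Corollary 1.** (i) *Let $Y=\ell^\infty(\Omega)$, where $G$ acts on the nonempty set $\Omega$. Then* (a) *holds if and only if the stabilizer of each point of $\Omega$ is amenable. In particular it holds for $Y=\ell^\infty(G)$ whatever the group, and for $Y=\mathbb R$ exactly when $G$ is amenable.*

(ii) *Let $Y=\ell^\infty(G)$. If $G$ is amenable, the multiplier in* (a) *can be chosen of rank at most one. Otherwise there is a problem for which no equivariant weak multiplier is compact.*

*Proof.* (i) Decomposition into cosets shows that a subgroup $H$ is amenable exactly when $\ell^\infty(G)$ has an $H$-invariant mean. Given $T$ as in (b), the functional $h\mapsto(Th)(\omega)$ is a positive multiple of such a mean for the stabilizer of $\omega$. Conversely, choose one $\omega$ in each orbit and a mean $m_\omega$ invariant under its stabilizer. Then $(Th)(t\omega)=m_\omega(t^{-1}h)$ defines $T$ as in (b).

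(ii) If $m$ is an invariant mean, use $Th=m(h)\mathbf 1$. For the converse take $A=\mathbb R$, $Z=\ell^\infty(G)$, $f(\lambda)=\lambda\mathbf 1$, and $g=-f$. An equivariant weak multiplier $s$ for $0$ must have $s\mathbf 1=\mathbf 1$. The means $z\mapsto(sz)(t)$ form an orbit of $G$, which is relatively norm compact if $s$ is compact. By Kakutani's theorem, a group of linear isometries has a fixed point in each nonempty invariant compact convex set. The closed convex hull of the orbit then contains an invariant mean. ∎

Thus the rank-one construction of [5] cannot prove Theorem 1 for nonamenable groups.

In the rest of this section $Y=\ell^\infty(G)$. Let $\mu$ be a probability and $l(y)=\langle\mu,y\rangle$, so that $\hat l=R_\mu$. An invariant maximizer of $lf$ on $E$ always has a strong multiplier. Indeed, take a probability $\zeta$ of full support and put

$$s_0z=\langle\zeta,\hat uz\rangle\mathbf 1.\tag{4}$$

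By (3), $\langle R_\mu^*\zeta,L(x,s_0)-f(x_0)\rangle\le0$ on $A$, and $R_\mu^*\zeta$ is positive at every site. The issue is therefore equivariance alone. Two lemmas will be used to exclude it.

**Lemma 1.** *Let $\mu$ be a probability and $s\in B_G^+(\ell^\infty(G),\ell^\infty(G))$. At least one of the following holds:*

(i) *$s\mathbf 1=\alpha\mathbf 1$ with $\alpha>1$;*

(ii) *$y-y^2-sR_\mu y>0$ for some $y$ with $0\le y\le\mathbf 1$;*

(iii) *$s=R_w$ for a probability $w$.*

*Proof.* By equivariance $s\mathbf 1=\alpha\mathbf 1$. Assume $\alpha\le1$, and put $w(a)=(s\delta_a)(o)$ and $m=\sum w\le\alpha$. Then $s=R_w$ on finitely supported functions, and hence on $\ell^1(G)$. Truncating a nonnegative function to finite sets shows that $s-R_w$ is positive. If $m=1$, this positive operator annihilates $\mathbf 1$, so (iii) holds.

If $m<1$, choose $r\in(m,1)$ and put

$$y=\varepsilon\sum_{n\ge0}r^{-n}(R_wR_\mu)^n\delta\in\ell^1(G).$$

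Then $sR_\mu y=r(y-\varepsilon\delta)$, so $y-y^2-sR_\mu y=y(1-r-y)+r\varepsilon\delta$. For small $\varepsilon>0$ this gives (ii). ∎

The second lemma is a case of Fan's theorem on convex inequalities [9].

**Lemma 2.** *Let $A=K^G$ with $K\subset\mathbb R^n$ compact and convex. Let each coordinate of $\Lambda:A\to\ell^\infty(G)$ be concave and continuous in the product topology. Suppose that, for a fixed $c>0$, each nonzero finitely supported $\eta\ge0$ admits $x\in A$ with $\langle\eta,\Lambda(x)\rangle\ge c\|\eta\|_\infty$. Then $\Lambda(x)\ge c\delta$ for some $x\in A$.*

*Proof.* For finite $U\subset G$, the vectors of $\mathbb R^U$ lying below $(\Lambda(x)-c\delta)|_U$ for some $x\in A$ form a closed convex set. If it missed $0$, separation would give a nonzero $\eta\ge0$ supported in $U$ with $\langle\eta,\Lambda(x)\rangle<c\eta(o)$ on $A$, contrary to hypothesis. The closed sets $\{x:\Lambda(x)(t)\ge c\delta(t)\}$ therefore have the finite intersection property, and $A$ is compact. ∎

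**Theorem 2.** *Let $\mu$ be a probability on $G$. The following are equivalent.*

(a) *In every symmetric problem with $Y=\ell^\infty(G)$, each invariant maximizer of $\langle\mu,f(x)\rangle$ on $E$ has an equivariant strong multiplier.*

(b) *The operator $Q=R_\mu^*R_\mu$ is recurrent.*

*Proof.* Assume (b), take $u$ from (3), and define

$$s_0=R_\mu^*\hat u.$$

Then $s_0\in B_G^+(Z,Y)$ and $s_0g(x_0)=0$. Put $y=f(x)-f(x_0)$ and $v=L(x,s_0)-f(x_0)$. Applying $R_\mu^*$ to (3) gives $v\le y-Qy$, whence

$$\sum_{n<N}Q^nv\le y-Q^Ny\le2\|y\|_\infty\mathbf 1.\tag{5}$$

By Property 1(i), $v\ge0$ forces $v=0$. Thus $s_0$ is a strong multiplier.

For the converse let $X=Z=\ell^\infty(G)$ and consider, with $\beta\in\{0,1\}$,

$$A=[-1,1]^G,\qquad f(x)=x-\beta x^2,\qquad g(x)=-R_\mu x.\tag{6}$$

Here $g(-\mathbf 1)\in D^\circ$, and $\langle\mu,f(x)\rangle+g(x)(o)\le0$ on $A$. So $x_0=0$ maximizes $\langle\mu,f\rangle$ on $E$, and (3) holds with $\hat u=I$. Also $L(0,s)=0$ for every $s$.

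Let $s$ be positive and equivariant. In case (i) of Lemma 1, $L(-\varepsilon\mathbf 1,s)>0$ for small $\varepsilon>0$. In case (ii), $L(y,s)>0$. Hence an equivariant strong multiplier must have the form $s=R_w$ with $w$ a probability. For such $s$, a nonzero finitely supported $\eta\ge0$, and $0\le\lambda\le1/\|\eta\|_\infty$, inequality (1) gives

$$\langle\eta,L(\lambda\eta,s)\rangle\ge\tfrac\lambda2\big(\|\eta\|_2^2-\|R_\mu\eta\|_2^2\big)-\beta\lambda^2\|\eta\|_3^3.\tag{7}$$

Suppose that (b) fails, and take $\beta=0$ and $\lambda=1/\|\eta\|_\infty$. By Property 1(ii) the right side is at least $\|\eta\|_\infty/(2\Gamma)$. Since $w$ and $\mu$ are summable, the coordinates of $L(\cdot,s)$ are continuous in the product topology. Lemma 2 now gives $x\in A$ with $L(x,s)>0$, so (a) fails. ∎

Property 2(i) yields the following.

**Corollary 2.** *For finitely generated $G$, statement* (a) *of Theorem 2 holds for every finitely supported $\mu$ if and only if $G$ is recurrent.*

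The next theorem requires no supporting weight.

**Theorem 3.** *Let $G$ be finitely generated.*

(a) *If $G$ is recurrent, each invariant weak maximal point of a strongly concave local problem has a strong multiplier of the equivariant form $(s_0z)(t)=u\cdot z(t)$, with $u\in\mathbb R^k_+$.*

(b) *If $G$ is not recurrent, some strongly concave local problem has an invariant strong maximal point that has a strong multiplier but no equivariant strong multiplier.*

(c) *If strong concavity is not required, a local problem as in* (b) *exists if and only if $G$ is infinite.*

*Proof.* (a) An invariant point is constant, and by translation we may take $x_0=0$. Weak maximality implies that $0$ solves the scalar problem obtained by restricting $x$ to constants. This problem has a Slater point. Hence there is $u\in\mathbb R^k_+$ such that $u\cdot\gamma(0)=0$ and $0$ maximizes $\psi(\xi,\dots,\xi)$ on $K$, where $\psi=\phi+u\cdot\gamma$.

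By the chain rule and the optimality condition for finite concave functions [18, Theorems 23.9 and 27.4], $\psi$ has a supergradient $(p_a)_{a\in F}$ at $0$ with $\sum_ap_a\cdot\xi\le0$ for $\xi\in K$. It is also a supergradient of the concave function $\psi+\sigma|\xi_o|^2$, which has the same directional derivatives at $0$. Consequently

$$L(x,s_0)(t)-L(0,s_0)(t)\le\sum_{a\in F}p_a\cdot[x(ta)-x(t)]-\sigma|x(t)|^2.$$

Suppose that the left side is nonnegative for every $t$. We use the standard cutoff argument. Let $h$ be finitely supported and put $h_a(t)=h(ta^{-1})-h(t)$. Multiplying by $h(t)^2$ and summing by parts gives

$$\sigma\sum_th^2|x|^2\le\sum_a\sum_t|p_a|\,|x|\,(2|h||h_a|+h_a^2)\le\frac\sigma2\sum_th^2|x|^2+c\sum_a\|h_a\|_2^2,$$

with $c$ independent of $h$. By Property 2(i) and left translation, the last sum can be made arbitrarily small while $h=1$ at any prescribed site. Thus $x=0$. Since $s_0g(0)=0$, the operator $s_0$ is a strong multiplier.

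(b) and (c). If $G$ is finite, summing (3) over $G$ shows that an invariant weak maximal point maximizes the uniform weighted sum. Theorem 2 then supplies an equivariant strong multiplier. Let $G$ be infinite. By Property 2(ii) there are two cases. In both, $\eta\ge0$ denotes a nonzero finitely supported function, and we use $\eta\le M\eta$ and $\|M\eta\|_3^3\le|\Sigma|\,\|\eta\|_3^3$.

*Case 1: $|\Sigma^r|\ge cr^6$.* Take problem (6) with $\beta=1$ and $\mu$ uniform on $\Sigma$. It is local and strongly concave, and (4) is a strong multiplier for $0$. As shown above, only the equivariant operators $s=R_w$ remain to be excluded.

The quantity $\|\eta\|_2^2-\|R_\mu\eta\|_2^2$ is the sum over $t$ of the variance of the numbers $\eta(ta)$, $a\in\Sigma$. These numbers include $\eta(t)$ and $M\eta(t)$, so the quantity is at least $\|M\eta-\eta\|_2^2/(2|\Sigma|)$. On the other hand, (2) with $d=6$ and $h=\eta^{5/2}$ gives

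$$c\|\eta\|_3^{5/2}\le\tfrac52\sum_t(M\eta)^{3/2}(M\eta-\eta)\le\tfrac52|\Sigma|^{1/2}\|\eta\|_3^{3/2}\|M\eta-\eta\|_2.$$

Hence (7), with $x=\lambda\eta$, implies

$$\langle\eta,L(x,s)\rangle\ge c\lambda\|\eta\|_3^2-|\Sigma|\lambda^2\|\eta\|_3^3.\tag{8}$$

Take $\lambda=\kappa/\|\eta\|_3$ with $\kappa=\min\{1,c/(2|\Sigma|)\}$. Then $\lambda\le1/\|\eta\|_\infty$, and the right side is at least $\frac12c\kappa\|\eta\|_\infty$. By Lemma 2, $L(x,s)>0$ for some $x\in A$.

*Case 2: $|\Sigma^r|$ has order $r^d$ with $d\ge1$.* Put $\varepsilon=1/(2d)$. Put $\beta=1$ if $d\ge3$ and $\beta=0$ otherwise. At each site let $x=(\tau,(J_a)_{a\in\Sigma})\in K=[0,1]^{1+|\Sigma|}$, and define

$$f(x)(t)=\sum_aJ_a(ta^{-1})-\tau(t)-|\tau(t)|^{1+\varepsilon}-\beta|x(t)|^2,\qquad g(x)(t)=\tau(t)-\sum_aJ_a(t).$$

One may think of each site as producing $\tau$ and sending $J_a$ to its neighbor in direction $a$. The problem is local, with Slater point $\tau=\mathbf 1$, $J=0$. It is strongly concave when $d\ge3$. Again $x_0=0$, and $L(0,s)=0$ for every $s$.

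A strong multiplier is constructed first. Let $\pi(o)=o$. For $t\ne o$ let $\pi(t)\in t\Sigma$ be one step nearer to $o$ in the word metric. Define

$$(s_0z)(t)=\sum_{\pi(t')=t}z(t').$$

This operator is positive and has norm at most $|\Sigma|$. Put $m_r=\sum_{t\in\Sigma^r}\tau(t)$. All transfers into $\Sigma^r$ originate in $\Sigma^{r+1}=\pi^{-1}(\Sigma^r)$, so

$$\sum_{t\in\Sigma^r}L(x,s_0)(t)\le m_{r+1}-m_r-\sum_{t\in\Sigma^r}\tau(t)^{1+\varepsilon}.\tag{9}$$

Suppose that $L(x,s_0)\ge0$. Hölder's inequality gives $m_{r+1}\ge m_r[1+(m_r/|\Sigma^r|)^\varepsilon]$. If $\tau\ne0$, then $m_{r+1}\ge m_r(1+c/\sqrt r)$ for all large $r$, and $m_r$ grows faster than any power of $r$. This contradicts $m_r\le|\Sigma^r|$. Thus $\tau=0$, and (9) gives $L(x,s_0)=0$. So $s_0$ is a strong multiplier.

Now let $s$ be positive and equivariant, and apply Lemma 1 with $\mu=\delta$. In case (i), a small positive constant $\tau$ with $J=0$ gives $L(x,s)>0$. In case (ii), so does $J_o=y$ with all other variables zero.

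In case (iii), $s=R_w$. For each $t$ choose $a(t)\in\Sigma$ with $\eta(ta(t))=M\eta(t)$. Set $J_{a(t)}(t)=\lambda M\eta(t)$ and all other variables zero, where $0\le\lambda\le1/\|\eta\|_\infty$. Then $x\in A$, and by (1)

$$\begin{aligned}\langle\eta,L(x,s)\rangle&=\lambda\|M\eta\|_2^2-\lambda\langle\eta,R_wM\eta\rangle-\beta\lambda^2\langle\eta,(M\eta)^2\rangle\\&\ge\frac\lambda2\sum_t\big[(M\eta)^2-\eta^2\big]-\beta|\Sigma|\lambda^2\|\eta\|_3^3.\end{aligned}$$

If $d\ge3$, apply (2) in dimension three to $h=\eta^2$. The last sum is at least $c\|\eta\|_3^2$, so (8) holds and $\lambda$ is chosen as before. If $d\le2$, apply (2) in dimension one. The sum is at least $c\|\eta\|_\infty^2$, and we take $\lambda=1/\|\eta\|_\infty$. Either way Lemma 2 gives $x\in A$ with $L(x,s)>0$.

In both cases $0$ has a strong multiplier, and so is a strong maximal point, but it has no equivariant strong multiplier. The problem is strongly concave whenever $G$ is not recurrent. ∎

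## 5. DUALITY RELATIONSHIPS

The preceding results show when the dual problems may be restricted to equivariant operators without losing the value $f(x_0)$.

**Theorem 4.** *Let $x_0$ be an invariant feasible point of a symmetric problem.*

(a) *If $x_0$ is a weak maximal point and condition* (b) *of Theorem 1 holds, then $f(x_0)$ is an optimal value of* $\mathrm{WD}_G$.

(b) *The vector $f(x_0)$ is an optimal value of* $\mathrm{SD}_G$ *under the hypotheses of Theorem* 3(a). *The same is true if $Y=\ell^\infty(G)$, $f(A)$ is bounded, and $x_0$ maximizes $\langle\mu,f\rangle$ on $E$ for a probability $\mu$ with $R_\mu^*R_\mu$ recurrent.*

(c) *In the problems constructed for Theorem* 3(b) *and* (c), *$f(x_0)$ is an optimal value of* SD *but belongs to none of the sets $\sup(f+sg)(A)$ with $s\in B_G^+(Z,Y)$.*

*Proof.* For each $s\in B^+(Z,Y)$ we have $f(x_0)\le L(x_0,s)$. Hence no $y\in\operatorname{wsup}(f+sg)(A)$ satisfies $y\ll f(x_0)$, and no $y\in\sup(f+sg)(A)$ satisfies $y<f(x_0)$. So $f(x_0)$ is optimal for any of the duals as soon as it belongs to the corresponding union.

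(a) Theorem 1 gives an equivariant $s_0$ with $f(x_0)\in\operatorname{wmax}(f+s_0g)(A)$. Since $C^\circ$ is open, this persists on taking the closure.

(b) Under the hypotheses of Theorem 3(a), each coordinate of $L(\cdot,s_0)$ is continuous on the compact product $A$. The set $(f+s_0g)(A)$ is therefore compact in the product topology, and so is norm closed. Its strong maximal element $f(x_0)$ is thus supremal.

In the second situation the bound (5) is uniform in $x$, so it holds for every $v$ in the closure of $(f+s_0g)(A)-f(x_0)$. Property 1(i) shows that no such $v$ satisfies $v>0$.

(c) The nonequivariant multipliers in the proof of Theorem 3 are given by summable rows. The compactness argument in (b) applies to them, so $f(x_0)$ is optimal for SD. For each equivariant $s$, that proof produced $x\in A$ with $L(x,s)>0=f(x_0)$. ∎

### Example

Take problem (6) with $G=\mathbb Z$, $\beta=0$, and $\mu=\frac12(\delta_0+\delta_1)$. The sequence $x\in[-1,1]^{\mathbb Z}$ is to be maximized subject to $x(t)+x(t+1)\le0$ for all $t$, and $x_0=0$.

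Averaging leads to $sz=m(z)\mathbf 1$, where $m$ is an invariant mean. The proof of Theorem 1 with $T=I$ leads to $s=I$, which charges each site for its own constraint. Both are equivariant weak multipliers, but neither is strong. For the first, $L(\delta,s)=\delta$. For the second, the indicator $x$ of $\{t\le0\}$ gives $L(x,I)=\frac12\delta$.

Theorem 2 instead gives $(s_0z)(t)=\frac12[z(t)+z(t-1)]$, which divides the charge for each constraint between the two sites entering it. Then

$$L(x,s_0)(t)=-\tfrac14\,[x(t-1)-2x(t)+x(t+1)].$$

If this is nonnegative for all $t$, the sequence $x$ is concave and bounded, hence constant, and $L(x,s_0)=0$. So $s_0$ is a strong multiplier.

The same problem may be posed on $\mathbb Z^d$ with $\mu$ uniform on $\{0,1\}^d$. Equal division of the charges remains a strong multiplier for $d=2$. For $d\ge3$ the origin is still a strong maximal point and (4) is still a strong multiplier, but by the proof of Theorem 2 no translation-equivariant operator is one.
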